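\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\af}{\alpha_{\mathrm{fast}}}
\newcommand{\as}{\alpha_{\mathrm{slow}}}
\newcommand{\atp}{a_{\mathrm{top}}}
\newcommand{\afl}{a_{\mathrm{full}}}
\newcommand{\bfl}{b_{\mathrm{full}}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sK}{\mathsf K}
\newcommand{\sF}{\mathsf F}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Excess-Risk Law for\\ Flat-Direction Multiscale Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

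\begin{document}
\maketitle

\begin{abstract}
Flat-direction multiscale momentum adds a slowly decaying gradient average to the update along directions of small curvature. Zhu, Fang, Wang and Yuan determined its excess risk in power-law linear regression, up to constant factors, under a time-varying learning rate. Their proof follows the moving eigenspaces of a product of $3\times3$ matrices and treats the noise by a second perturbation argument. We give a short elementary proof of the same theorem. One scalar recursion, run backward from the last step, gives the response of the iterate to the initial error and to every noise term. An induction shows that its solution is positive, and a change of variable compares it with an exponential. The proof is self-contained and uses weaker hypotheses than the original. As a by-product, we obtain a version with no restriction on the sum of the squared learning rates.
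\end{abstract}

\section{Introduction}

Several optimizers combine momentum buffers with different decay rates \cite{aggmo,ademamix}. Zhu, Fang, Wang and Yuan \cite{zhu} apply the slow buffer only along flat directions and report faster pretraining of language models. Their main theorem \cite[Theorem~7.2]{zhu} explains the gain in a linear regression model. It says that the excess risk has the order predicted for stochastic gradient descent (SGD) with one effective learning rate on the sharp directions and a larger one on the flat directions.

The proof in \cite[Appendix~F]{zhu}, the only one we know of, is long. It writes each coordinate as a three-dimensional linear system and locates the roots of a cubic. It then expands the associated Riesz projections to second order and controls the exchange between eigenspaces as the learning rate changes. This settles the signal term. The noise term takes a separate argument by summation by parts and a Neumann series. We therefore ask:

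\begin{center}
\textbf{Can both terms be read off from a single scalar sequence?}
\end{center}

They can, if the sequence is indexed by the time at which a perturbation enters, with the observation time held fixed. This paper contributes the following.

\begin{itemize}
\item \textbf{An elementary proof.} We prove the theorem from three short lemmas: a telescoping identity, estimates for one backward recursion, and a bound on a power-law sum. The dynamical part needs only geometric series, induction and $1+x\le e^x$.

\item \textbf{Weaker hypotheses.} The conditions of \cite{zhu} imply ours (Remark~\ref{rem:implies}), and our constants depend on the same parameters. We need no bound on the total variation of the schedule, and two quantities that had to be small need only be bounded.

\item \textbf{Longer horizons.} A short additional argument removes the bound on $\sum_i\eta_i^2$ (Corollary~\ref{cor:long}).
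\end{itemize}

\subsection{Notations}
The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the exponents and constants of Assumption~\ref{ass:power} and on the constants $C_0,C_d,B$ below. They do not otherwise depend on the dimension, the number of sharp directions, the horizon, the noise level, the momentum parameters or the schedule. We write $\mathbb I$ for an indicator and use $0^0=1$.

\section{Preliminaries and Related Works}

\paragraph{Functional scaling laws.}
Li et al.\ \cite{fsl} expressed the risk of a continuous-time model of SGD as a signal term plus a convolution of the schedule with a forgetting kernel. Wang et al.\ \cite{catchup} applied this to batch-size schedules, and \cite{zhu} proved a discrete-time law for multiscale momentum. We keep the outer structure of the proof in \cite{zhu}: the orthogonal decomposition of the risk, the Gaussian variance formula, and the absorption of multiplicative noise into a running maximum. The memory kernel $c_\ell$ and its tails $D_\ell$ also appear in the noise analysis there. What we replace is the analysis of the dynamics, which is the bulk of that proof.

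\paragraph{Momentum as a change of learning rate.}
Yarotsky and Velikanov \cite{memory} expand the loss of methods with several buffers in signal and noise propagators, and identify the effective learning rate in the stationary case. For one buffer and a constant learning rate, \cite{largebatch} gives two-sided risk bounds that extend to the oscillatory regime. Heavy-ball momentum is often compared with gradient descent through an auxiliary iterate \cite{ghadimi}; see \cite{marginal} for time-varying schedules. Our sequence $z_i$ applies that device to the backward recursion.

\paragraph{Difference equations with delay.}
Representing the solution of a linear equation with memory through its fundamental solution is classical \cite{elaydi}. So is proving positivity by bounding successive ratios \cite{gyori,bb06}, and then deducing exponential estimates from positivity \cite{bb09}. We borrow these ideas and prove directly every statement that we use.

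\section{An Illustrative Example Motivating the Backward Recursion}

Consider SGD along one direction of curvature $\lambda$, that is, $u_{t+1}=u_t-\eta_t(\lambda u_t+\xi_t)$. Then
\[
u_n=\psi_0u_0-\sum_{i<n}R_i\xi_i,\qquad
\psi_i=\prod_{t=i}^{n-1}(1-\lambda\eta_t),\qquad R_i=\eta_i\psi_{i+1}.
\]
The coefficients can be generated backward from $\psi_n=1$ by $\psi_i=\psi_{i+1}-\lambda R_i$. With momentum, the gradient of step $i$ is reused at step $i+\ell$ with some weight $c_\ell\ge0$. The representation of $u_n$ and the backward recursion remain valid if $R_i$ is replaced by $\sum_{\ell<n-i}c_\ell\,\eta_{i+\ell}\psi_{i+\ell+1}$. For small and slowly varying learning rates, this sum is comparable to $(\sum_\ell c_\ell)\,\eta_i\psi_{i+1}$, except when $i$ is so close to $n$ that the sum is cut short. Appendix~\ref{app:proof} makes this precise.

\section{Theoretical Analysis}

\subsection{Problem Formulation}

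The setting is that of \cite{zhu}. Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and let $w^\star\in\R^d$. Step $k$ draws a feature $\phi_k\sim\mathcal N(0,H)$ and a label $\langle\phi_k,w^\star\rangle+\epsilon_k$ with $\epsilon_k\sim\mathcal N(0,\sigma^2)$. All the $\phi_k$ and $\epsilon_k$ are independent. With $u_k=w_k-w^\star$, the excess risk and the stochastic gradient are
\[
\cE(w_k)=\tfrac12u_k^\top Hu_k,\qquad
g_k=\phi_k\bigl(\langle\phi_k,u_k\rangle-\epsilon_k\bigr)=:Hu_k+\xi_k .
\]

\begin{assumption}[Power laws]\label{ass:power}
For some $\nu>1$ and $s>0$, we have $\lambda_j\asymp j^{-\nu}$ and $|w_j^\star|^2\asymp j^{-1}\lambda_j^{s-1}$ for $1\le j\le d$.
\end{assumption}

Fix an integer $0\le r<d$, and set $q_j=\mathbb I_{\{j>r\}}$ and $Q=\operatorname{diag}(q_j)$. Given $0<\as<\af\le1$, $\chi,\gamma\ge0$ and learning rates $\eta_k>0$, the method starts from $w_0=m_{-1}^{\mathrm{fast}}=m_{-1}^{\mathrm{slow}}=0$ and iterates
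\begin{equation}\label{eq:alg}
\begin{aligned}
m_k^{\#}&=(1-\alpha_\#)m_{k-1}^{\#}+g_k,\qquad \#\in\{\mathrm{fast},\mathrm{slow}\},\\
w_{k+1}&=w_k-\eta_k\bigl(\gamma g_k+m_k^{\mathrm{fast}}+\chi Qm_k^{\mathrm{slow}}\bigr).
\end{aligned}
\end{equation}
Put $T_k=\sum_{i<k}\eta_i$, $p=2-\nu^{-1}$, and
\[
a_j=\gamma+\af^{-1}+\chi q_j\as^{-1},\qquad
b_j=\gamma+\af^{-2}+\chi q_j\as^{-2}.
\]
We write $\atp$ for the value of $a_j$ on $j\le r$, and $\afl,\bfl$ for the values of $a_j,b_j$ on $j>r$. The predicted risk is
\[
\sF(k)=\underbrace{\sS(T_k)}_{\text{signal}}
+\underbrace{\sigma^2\sum_{i<k}\eta_i^2\,\sK(T_k-T_i)}_{\text{noise}},
\]
where
\begin{align*}
\sS(t)&=\sum_{j\le r}\lambda_j|w_j^\star|^2e^{-2\atp\lambda_jt}+\bigl((r+1)^\nu+\afl t\bigr)^{-s},\\
\sK(t)&=\sum_{j\le r}\atp^2\lambda_j^2e^{-2\atp\lambda_jt}+\afl^2\bigl((r+1)^\nu+\afl t\bigr)^{-p}.
\end{align*}
We define $F_A(k)$ in the same way as $\sF(k)$, with $\sS$ and $\sK$ replaced by the full spectral sums
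\[
S_A(t)=\sum_{j=1}^d\lambda_j|w_j^\star|^2e^{-2a_j\lambda_jt},\qquad
K_A(t)=\sum_{j=1}^da_j^2\lambda_j^2e^{-2a_j\lambda_jt}.
\]
Finally, the noise that is stored in the buffers and has not yet reached the iterate is measured by
\[
G_j^2=\sum_{\ell\ge1}\left(\frac{(1-\af)^\ell}{\af}+\chi q_j\frac{(1-\as)^\ell}{\as}\right)^2 .
\]

\begin{assumption}[Admissible schedules]\label{ass:adm}
Let $k\ge1$ and $\eta_{\max}=\max_{i<k}\eta_i$. For some constants $C_0,B>0$, we have $\cE(w_0)\le C_0\sigma^2$ and
\begin{align}
&\afl\lambda_1\eta_{\max}\le\frac{\as}{16},\qquad
1-\as\le\frac{\eta_{i+1}}{\eta_i}\le1+\frac{\as}{8}\quad(0\le i\le k-2),\tag{A1}\label{A1}\\
&\sum_{i<n}\eta_i^2K_A(T_n-T_i)\le\frac18\quad(1\le n<k),\tag{A2}\label{A2}\\
&\afl\bfl\lambda_1^2\sum_{i<k}\eta_i^2\le B,\tag{A3}\label{A3}\\
&\sigma^2\eta_{k-1}^2\sum_{j=1}^d\lambda_j^2G_j^2\le B\,\sF(k).\tag{A4}\label{A4}
\end{align}
\end{assumption}

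\subsection{Theoretical Results}

\begin{theorem}[Two-Sided Excess-Risk Law]\label{thm:main}
Let Assumptions~\ref{ass:power} and~\ref{ass:adm} hold, let $d\ge2(r+1)$, and let $\afl T_k\le C_dd^\nu$ for a constant $C_d$. Then the iterates of \eqref{eq:alg} satisfy
\[
\E\cE(w_k)\asymp\sS(T_k)+\sigma^2\sum_{i=0}^{k-1}\eta_i^2\,\sK(T_k-T_i).
\]
\end{theorem}

\begin{remark}[The original theorem is a special case]\label{rem:implies}
Theorem~7.2 of \cite{zhu} is this statement with Assumption~\ref{ass:adm} replaced by the admissibility conditions of \cite[Appendix~F]{zhu}. Those conditions are imposed together with $\cE(w_0)\le C_0\sigma^2$, where $C_0$ is likewise treated as a constant. In the notation of that paper, they include
\[
64\varepsilon_{proj}(k)+8\varepsilon_{exp}(k)\le\frac1{16},\qquad
K_\eta^{\max}(k)\le\frac18,\qquad
\widehat\varepsilon(k)\le\frac{c_{sk,-}}{16(6C_0+1)},
\]
where $c_{sk,-}\le1$ by definition. The second of these is \eqref{A2}. The quantities called $d_1$ and $G_{q_j}$ there equal our $\bfl-\afl$ and $G_j$, and the quantity $L_{j,k}$ there is $\eta_{k-1}$ plus nonnegative terms. Discarding nonnegative terms from the three definitions\footnote{The definition of $\sF(k)$ in \cite{zhu} has the misprint $\sS(k)$. Its theorem and proof use $\sS(T_k)$.} therefore gives
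\begin{align*}
\as^{-2}\Bigl(\afl\lambda_1\eta_{\max}+\max_{i\le k-2}\bigl|\eta_{i+1}/\eta_i-1\bigr|\Bigr)&\le\varepsilon_{proj}(k)\le\tfrac1{1024},\\
\tfrac12\afl\bfl\lambda_1^2\textstyle\sum_{i<k}\eta_i^2&\le\varepsilon_{exp}(k)\le\tfrac1{128},\\
4\sigma^2\eta_{k-1}^2\textstyle\sum_j\lambda_j^2G_j^2\big/\sF(k)&\le\widehat\varepsilon(k)\le\tfrac1{16}.
\end{align*}
Hence \eqref{A1}, \eqref{A3} and \eqref{A4} hold with $B=1/64$.
\end{remark}

Once the run is longer than the memory of the slow buffer, conditions on the size and the successive ratios of the learning rates are enough.

\begin{corollary}[Long Horizons]\label{cor:long}
Theorem~\ref{thm:main} remains true if \eqref{A2}--\eqref{A4} are replaced by
\[
\eta_{\max}\sum_{j=1}^da_j\lambda_j\le\frac14
\qquad\text{and}\qquad k\ge\as^{-1}.
\]
\end{corollary}

This matters for hard targets. With the other parameters fixed, the constant learning rate that balances signal and noise in \cite{zhu} has order $k^{-s/(s+1)}$. If $s<1$, then $k\eta^2\to\infty$, so the original conditions fail for large $k$. Corollary~\ref{cor:long} still applies as long as $\afl\eta k\le C_dd^\nu$.

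\section{Conclusion and Discussion}

The excess-risk law for multiscale momentum follows from the positivity and slow variation of one backward sequence. The estimates for that sequence use only that the memory kernel is a nonnegative combination of geometric sequences, so the number of buffers plays no role in them.

Two restrictions of the original theorem remain. Condition \eqref{A1} excludes learning rates at which momentum oscillates, and positivity fails in that regime. The condition $\cE(w_0)\le C_0\sigma^2$ excludes noiseless labels.

\appendix

\section{Proof}\label{app:proof}

\paragraph{Notations.}
Write $\alpha=\as$, $\theta=1+\alpha/4$ and $\cE_n=\E\cE(w_n)$. When we work with a single coordinate $j$, we omit that index. Unrolling the buffers in \eqref{eq:alg} gives
\begin{equation}\label{eq:memory}
u_{t+1}-u_t=-\eta_t\sum_{i=0}^tc_{t-i}\,g_i,\qquad
c_\ell=\gamma\mathbb I_{\{\ell=0\}}+(1-\af)^\ell+\chi q(1-\as)^\ell,
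\end{equation}
where $g_i=\lambda u_i+\xi_i$. The tails $D_\ell=\sum_{m\ge\ell}c_m$ satisfy
\[
D_0=a,\qquad \sum_{\ell\ge0}D_\ell=b\le\frac a\alpha,\qquad \sum_{\ell\ge1}D_\ell^2=G^2 .
\]
Both $(c_\ell)$ and $(D_\ell)$ are nonnegative combinations of sequences $(1-\beta)^\ell$ with $\alpha\le\beta\le1$. For such $\beta$ we have $1-(1-\beta)\theta\ge\frac34\beta$ and $1-(1-\beta)(1-\alpha)\le2\beta$. Summing geometric series gives
\begin{equation}\label{eq:geom}
\sum_{\ell\ge0}c_\ell\theta^\ell\le\frac43a,\qquad
\sum_{\ell\ge0}D_\ell\theta^\ell\le\frac43b,\qquad
\sum_{\ell\ge0}c_\ell(1-\alpha)^\ell\ge\frac a2 .
\end{equation}

Fix an observation time $0\le n\le k$. Set $\psi_n=1$ and $v_t=0$ for $t\ge n$. For $i=n-1,\dots,0$, define in turn
\begin{equation}\label{eq:adjoint}
v_i=\eta_i\psi_{i+1},\qquad
R_i=\sum_{\ell\ge0}c_\ell v_{i+\ell},\qquad
\psi_i=\psi_{i+1}-\lambda R_i .
\end{equation}
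These numbers are deterministic. Their dependence on $n$ is left implicit.

\begin{lemma}[Exact risk formula]\label{lem:exact}
We have
\[
2\cE_n=\sum_{j=1}^d\lambda_j\Bigl(|w_j^\star|^2\psi_{j,0}^2+\sum_{i<n}R_{j,i}^2\,\E\xi_{j,i}^2\Bigr),
\qquad
\lambda_j\sigma^2\le\E\xi_{j,i}^2\le\lambda_j(\sigma^2+4\cE_i).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:memory} and \eqref{eq:adjoint},
\[
\psi_{t+1}u_{t+1}-\psi_tu_t=\lambda R_tu_t-v_t\sum_{i\le t}c_{t-i}\,g_i .
\]
Summing over $t<n$ and exchanging the sums yields
\[
u_n-\psi_0u_0=\sum_{i<n}R_i(\lambda u_i-g_i)=-\sum_{i<n}R_i\xi_i .
\]
The $\xi_i$ are martingale differences. They are polynomials in Gaussian variables, so all their moments are finite. The formula for $\cE_n$ follows by orthogonality.

Given the past, $g_{j,i}$ is the product of the centered jointly Gaussian variables $X=\phi_{j,i}$ and $Y=\langle\phi_i,w_i-w^\star\rangle-\epsilon_i$. Its conditional variance is
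\[
\E X^2\,\E Y^2+(\E XY)^2=\lambda_j\bigl(\sigma^2+2\cE(w_i)+\lambda_ju_{j,i}^2\bigr),
\]
and $0\le\lambda_ju_{j,i}^2\le2\cE(w_i)$. Taking expectations gives the bounds on $\E\xi_{j,i}^2$.
\end{proof}

The next lemma contains the whole analysis of the dynamics.

\begin{lemma}[Estimates for the backward recursion]\label{lem:adjoint}
Assume \eqref{A1}, and put $E_i=e^{-a\lambda(T_n-T_i)}$.
\begin{enumerate}[(i)]
\item For $0\le i<n$, we have $0<\psi_i\le\psi_{i+1}$, $\;v_{i+1}\le\theta v_i$ and $0\le R_i\le\frac43av_i$.
\item For $0\le i<n$,
\[
E_i\exp\Bigl(-2ab\lambda^2\sum_{t=i}^{n-1}\eta_t^2\Bigr)\le\psi_i\le\psi_{i+1}\le\frac98E_i .
\]
\item If $n\ge1$, then for every integer $N\ge1$,
\[
\frac{a^2}{8}\sum_{i<n}v_i^2\le N^2\sum_{i<n}R_i^2+\frac{\eta_{n-1}^2G^2}{N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{A1}, we have $a\lambda\eta_i\le\alpha/16$, and hence $b\lambda\eta_i\le1/16$.

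\smallskip
\noindent\emph{Proof of \textup{(i)}.}
We use downward induction on $i$, with the hypothesis that $0\le v_{t+1}\le\theta v_t$ for all $t\ge i$ and $\psi_{i+1}>0$. This holds for $i=n-1$. If it holds for $i$, then \eqref{eq:geom} gives $0\le R_i\le\frac43av_i$, so
\[
\psi_{i+1}\ge\psi_i\ge\bigl(1-\tfrac43a\lambda\eta_i\bigr)\psi_{i+1}\ge\bigl(1-\tfrac{\alpha}{12}\bigr)\psi_{i+1}>0 .
\]
For $i\ge1$ the hypothesis passes to $i-1$, because
\[
0<\frac{v_i}{v_{i-1}}=\frac{\eta_i}{\eta_{i-1}}\cdot\frac{\psi_{i+1}}{\psi_i}\le\frac{1+\alpha/8}{1-\alpha/12}\le\theta .
\]

\smallskip
\noindent\emph{Proof of \textup{(ii)}.}
Set $z_i=\psi_i-\lambda\sum_{\ell\ge0}D_{\ell+1}v_{i+\ell}$, so that $z_i\le\psi_i$ and $z_n=1$. Since $D_\ell=c_\ell+D_{\ell+1}$ and $D_0=a$, for $i<n$ we have
\begin{equation}\label{eq:z}
z_i=\psi_{i+1}-\lambda\sum_{\ell\ge0}D_\ell v_{i+\ell}=z_{i+1}-a\lambda\eta_i\psi_{i+1}.
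\end{equation}
The first equality, (i) and \eqref{eq:geom} give $z_i\ge(1-\frac43b\lambda\eta_i)\psi_{i+1}>0$. As $b\lambda\eta_i\le1/16$, it follows that
\begin{equation}\label{eq:sandwich}
z_{i+1}\le\psi_{i+1}\le(1+2b\lambda\eta_i)z_i\le\tfrac98z_i .
\end{equation}
Inserting these bounds on $\psi_{i+1}$ into the last expression in \eqref{eq:z}, we obtain
\[
z_i\le(1-a\lambda\eta_i)z_{i+1},\qquad
z_{i+1}\le\bigl(1+a\lambda\eta_i+2ab\lambda^2\eta_i^2\bigr)z_i .
\]
Iterating from $z_n=1$ and using $1+x\le e^x$ gives
\[
E_i\exp\Bigl(-2ab\lambda^2\sum_{t=i}^{n-1}\eta_t^2\Bigr)\le z_i\le E_i .
\]
Now (ii) follows from $z_i\le\psi_i$ and \eqref{eq:sandwich}.

\smallskip
\noindent\emph{Proof of \textup{(iii)}.}
By \eqref{A1} and the monotonicity of $\psi$, we have $v_{t+1}\ge(1-\alpha)v_t$ for $t\le n-2$. Fix $i<n$, put $m=n-i$, and consider the terms
\[
\tau_\ell:=c_\ell(1-\alpha)^\ell v_i\le c_\ell\,v_{\min\{i+\ell,\,n-1\}},\qquad \ell\ge0 .
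\]
The first $m$ terms sum to at most $R_i$. The sequence $(\tau_\ell)$ is nonincreasing, so the first $Nm$ terms sum to at most $NR_i$. The remaining terms sum to at most $v_{n-1}D_{Nm}=\eta_{n-1}D_{Nm}$. By \eqref{eq:geom},
\[
\frac a2v_i\le\sum_{\ell\ge0}\tau_\ell\le NR_i+\eta_{n-1}D_{N(n-i)} .
\]
Square this using $(x+y)^2\le2x^2+2y^2$, and sum over $i$. Since $(D_\ell)$ is nonincreasing, $\sum_{m\ge1}D_{Nm}^2\le G^2/N$, which gives (iii).
\end{proof}

\begin{lemma}[Power-law sums]\label{lem:sums}
Let Assumption~\ref{ass:power} hold. For $\zeta\in\{s,p\}$, an integer $1\le j_0\le d/2$, and $0\le x\lesssim d^\nu$,
\begin{equation}\label{eq:tail}
\sum_{j=j_0}^dj^{-1-\nu\zeta}e^{-\lambda_jx}\asymp(j_0^\nu+x)^{-\zeta}.
\end{equation}
In particular, $F_A(k)\asymp\sF(k)$ whenever $d\ge2(r+1)$ and $\afl T_k\le C_dd^\nu$.
\end{lemma}

\begin{proof}
Let $J=(j_0^\nu+x)^{1/\nu}$. Then $j_0\le J\lesssim d$, and the right side of \eqref{eq:tail} is $J^{-\nu\zeta}$.

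The integer $m=\lfloor\min\{J,d/2\}\rfloor$ satisfies $j_0\le m\le d/2$ and $m\asymp J$. For $m\le j\le2m$ we have $\lambda_jx\lesssim1$, so these indices alone contribute $\gtrsim J^{-\nu\zeta}$.

For the upper bound, note that $xj^{-\nu}\ge(J/j)^\nu-1$ for $j\ge j_0$. Choosing $c>0$ with $\lambda_j\ge cj^{-\nu}$, we get
\[
e^{-\lambda_jx}\le e^{c}e^{-c(J/j)^\nu}\lesssim\min\bigl\{1,(j/J)^{1+\nu\zeta}\bigr\}.
\]
The sum is therefore $\lesssim\sum_{j\ge1}\max\{j,J\}^{-1-\nu\zeta}\lesssim J^{-\nu\zeta}$.

Finally, $\lambda_j|w_j^\star|^2\asymp j^{-1-\nu s}$ and $\lambda_j^2\asymp j^{-1-\nu p}$. Taking $j_0=r+1$ and $x=2\afl t$ in \eqref{eq:tail} shows that $S_A(t)\asymp\sS(t)$ and $K_A(t)\asymp\sK(t)$ for $0\le t\le T_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $\cE_k$ from each side.

\smallskip
\noindent\emph{Step 1: the upper bound.}
Lemma~\ref{lem:adjoint}(i) and (ii) give $0<\psi_0\le\frac32E_0$ and $0\le R_i\le\frac32a\eta_iE_i$. Put $M=\max_{n<k}\cE_n$. By Lemma~\ref{lem:exact}, for $0\le n\le k$,
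\begin{equation}\label{eq:upper}
2\cE_n\le\frac94\Bigl(S_A(T_n)+(\sigma^2+4M)\sum_{i<n}\eta_i^2K_A(T_n-T_i)\Bigr).
\end{equation}
We have $S_A(T_n)\le S_A(0)=2\cE_0\le2C_0\sigma^2$. Taking the maximum over $n<k$ and using \eqref{A2} gives
\[
2M\le\Bigl(\frac92C_0+\frac9{32}\Bigr)\sigma^2+\frac98M .
\]
Thus $M\le(6C_0+1)\sigma^2$. Now \eqref{eq:upper} with $n=k$ and Lemma~\ref{lem:sums} yield $\cE_k\lesssim F_A(k)\asymp\sF(k)$.

\smallskip
\noindent\emph{Step 2: the lower bound.}
Take $n=k$ and define
\[
\Psi=\sum_{j=1}^d\lambda_j|w_j^\star|^2\psi_{j,0}^2+\sigma^2\sum_{i<k}\eta_i^2\sum_{j=1}^da_j^2\lambda_j^2\psi_{j,i}^2 .
\]
Lemma~\ref{lem:adjoint}(ii) and \eqref{A3} give $\Psi\ge e^{-4B}F_A(k)$. By Lemma~\ref{lem:sums}, there is a constant $c>0$ with
\begin{equation}\label{eq:Psi}
\Psi\ge c\,\sF(k).
\end{equation}
Multiply Lemma~\ref{lem:adjoint}(iii) by $\sigma^2\lambda_j^2$ and sum over $j$. Using $v_i\ge\eta_i\psi_i$, Lemma~\ref{lem:exact} and \eqref{A4}, we obtain
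\[
\frac18\Psi\le2N^2\cE_k+\frac BN\,\sF(k).
\]
The choice $N=\lceil16B/c\rceil$ gives $\cE_k\ge c\,\sF(k)/(32N^2)$.
\end{proof}

The theorem is now proved. What follows is needed only for the extension to long horizons.

\begin{proof}[Proof of Corollary~\ref{cor:long}]
The proof above used \eqref{A3} only to obtain \eqref{eq:Psi}. It is therefore enough to verify \eqref{A2}, \eqref{A4} and \eqref{eq:Psi}.

\smallskip
\noindent\emph{Part 1: conditions \eqref{A2} and \eqref{A4}.}
Since $K_A$ is decreasing,
\[
\sum_{i<n}\eta_i^2K_A(T_n-T_i)\le\eta_{\max}\int_0^\infty K_A(t)\,\mathrm dt=\frac{\eta_{\max}}2\sum_ja_j\lambda_j\le\frac18 .
\]
Next, $D_\ell\le a(1-\alpha)^\ell$ gives $G_j^2\le a_j^2/\alpha$. For each of the last $\lceil1/\alpha\rceil$ indices $i<k$, condition \eqref{A1} gives $\eta_{k-1}\le e^{1/8}\eta_i$ and $a_j\lambda_j(T_k-T_i)\le1/8$. Keeping only these indices in $F_A(k)$, we find
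\[
\sigma^2\eta_{k-1}^2\sum_j\lambda_j^2G_j^2\le e^{1/2}F_A(k)\lesssim\sF(k).
\]

\smallskip
\noindent\emph{Part 2: the bound \eqref{eq:Psi}.}
Fix $i<k$, and put $t=T_k-T_i$, $y_j=a_j\lambda_jt$ and $Y=\afl\lambda_1t\ge y_j$. By \eqref{A1}, $b_j\lambda_j\eta_{\max}\le y_j/(16Y)$. Since $\sum_{m=i}^{k-1}\eta_m^2\le\eta_{\max}t$, Lemma~\ref{lem:adjoint}(ii) gives $\psi_{j,i}^2\ge\exp\bigl(-2y_j-y_j^2/(4Y)\bigr)$. Consequently,
\begin{equation}\label{eq:two}
\psi_{j,i}^2\ge e^{-3\afl\lambda_jt},\qquad
e^{-2y_j}\le e^{1/4}\psi_{j,i}^2+e^{-2\sqrt Y}.
\end{equation}
The second inequality follows by treating $y_j\le\sqrt Y$ and $y_j>\sqrt Y$ separately.

Let $(\mu_j,\zeta)$ be either $(\lambda_j|w_j^\star|^2,s)$ or $(\lambda_j^2,p)$. Combining the first inequality in \eqref{eq:two} with \eqref{eq:tail}, for $j_0=r+1$ and for $j_0=1$, gives
\[
\sum_{j>r}\mu_j\psi_{j,i}^2\gtrsim\bigl((r+1)^\nu+\afl t\bigr)^{-\zeta},\qquad
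\sum_{j=1}^d\mu_j\psi_{j,i}^2\gtrsim(1+\afl t)^{-\zeta}\gtrsim e^{-2\sqrt Y}.
\]
As $\sum_j\mu_j\lesssim1$, the second inequality in \eqref{eq:two} then yields
\[
\sum_{j\le r}\mu_je^{-2y_j}\lesssim\sum_{j=1}^d\mu_j\psi_{j,i}^2 .
\]
For the first choice of weights and $i=0$, these bounds give $\sS(T_k)\lesssim\sum_j\lambda_j|w_j^\star|^2\psi_{j,0}^2$. For the second choice, since $\atp\le a_j$, they give $\sK(T_k-T_i)\lesssim\sum_ja_j^2\lambda_j^2\psi_{j,i}^2$. Hence $\sF(k)\lesssim\Psi$.
\end{proof}

\end{document}
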